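\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of the Eliseeva--Zaitsev estimates]
{A short proof of the Eliseeva--Zaitsev estimates for the concentration
functions of weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a sum $\sum_{k=1}^n a_kX_k$ of independent identically distributed
real random variables with real weights. Eliseeva and Zaitsev estimated its
concentration function through a truncated second moment of $X_1-X_2$,
assuming that the weights satisfy the Diophantine condition of Friedland and
Sodin or that of Rudelson and Vershynin. We give one short self-contained proof
of both estimates, with explicit constants. It combines Jensen's inequality
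with the bound $|\sin Nx|\le N|\sin x|$ for positive integers $N$. Neither the
distribution of the summands nor the domain of integration is decomposed.
\end{abstract}

\keywords{concentration functions, weighted sums, the Littlewood--Offord
problem, the Fej\'er kernel}

\subjclass[2020]{Primary 60E15; secondary 60G50}

\maketitle

\section{Introduction}

Let $X$ be a real random variable with law $F$, and take independent copies
$X_1,X_2,\ldots$ of it. For $a=(a_1,\ldots,a_n)\in\mathbf R^n$, write $F_a$ for
the law of $S_a=\sum_{k=1}^n a_kX_k$. The Littlewood--Offord problem asks how
the arithmetic of the weights $a_k$ controls the concentration function
$$
Q(F_a,\lambda)=\sup_{x\in\mathbf R}\mathbf P\big(|S_a-x|\le\lambda/2\big),
\qquad\lambda>0.
$$

We keep the notation of Eliseeva and Zaitsev \cite{EZ}. Thus
$\widetilde X=X_1-X_2$ has law $G$, and
$$
M(\tau)=\mathbf E\min\{\widetilde X^2/\tau^2,1\},\qquad\tau>0.
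$$
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and
$\dist$ is the Euclidean distance. A hat denotes the characteristic function,
and $\lfloor x\rfloor$ is the integer part of $x$. The letter $c$ stands for
positive absolute constants, and $A\ll B$ means $A\le cB$. We assume throughout
that $a\ne0$ and that $X$ is non-degenerate, so that $M(\tau)>0$. Otherwise the
estimates below are trivial.

Let $\alpha,\gamma,D>0$. The weights will be subject either to the condition of
Friedland and Sodin \cite{FS},
\begin{equation}\label{FS}
\dist(ta,\mathbf Z^n)\ge\alpha
\quad\text{for }\ \frac1{2\|a\|_\infty}\le t\le D,
\end{equation}
or to that of Rudelson and Vershynin \cite{RV09},
\begin{equation}\label{RV}
\dist(ta,\mathbf Z^n)\ge\min\{\gamma t\|a\|,\alpha\}
\quad\text{for }\ 0\le t\le D.
\end{equation}
The bounds in \cite{FS} and \cite{RV09} depend on $F$ through $1-Q(F,2)$, which
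may vanish. Eliseeva and Zaitsev replaced this number by
$M(1)\ge\mathbf P(|\widetilde X|>1)\ge1-Q(F,2)$. Their main results, Theorems~1
and~2 of \cite{EZ}, read as follows.

\begin{proposition}\label{p1}
If \eqref{FS} holds with $D=1$, then
$$
Q(F_a,1)\ll\frac1{\|a\|\sqrt{M(1)}}+\exp\big(-c\,\alpha^2M(1)\big).
$$
\end{proposition}

\begin{proposition}\label{p2}
If \eqref{RV} holds with $D=1$ and $0<\gamma<1$, then
$$
Q(F_a,1)\ll\frac1{\gamma\|a\|\sqrt{M(1)}}+\exp\big(-c\,\alpha^2M(1)\big).
$$
\end{proposition}

The proof in \cite{EZ} starts from Ess\'een's inequality and cuts $G$ into
infinitely many dyadic pieces. These are separated by H\"older's inequality,
and Jensen's inequality is applied to each of them. The piece on $\{|z|>1\}$
needs an argument of its own. There one returns from Fourier integrals to
concentration functions by a converse of Ess\'een's inequality
\cite[Chapter~II, Lemma~1.5]{AZ}, changes the scale, and passes to Fourier
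integrals again. This replaces the analysis, made in \cite{FS} and \cite{RV09},
of the set of $t$ for which $ta$ is near $\mathbf Z^n$.

The same scheme is used by Eliseeva, G\"otze and Zaitsev \cite{EGZ}; for
multivariate results see \cite{E}. The later papers \cite{EZ2}, \cite{GZ1} and
\cite{GZ2} avoid the dyadic pieces, but arrive at different bounds. For
example, if $X=\pm\varepsilon$ with equal probabilities and $\varepsilon$ is
small, Theorem~20 of \cite{GZ2} has a factor of order $\varepsilon^{-3/2}$ in
place of $M(1)^{-1/2}$, which is of order $\varepsilon^{-1}$.

We prove both propositions at once, in the following form.

\begin{theorem}\label{t1}
Let $\alpha,\gamma>0$, and suppose that \eqref{RV} holds with $D=1$. Then
$$
Q(F_a,1)\le\frac{\pi^2}4\bigg(\frac{\sqrt\pi}{\gamma\|a\|\sqrt{M(1)}}
+\exp\big(-\alpha^2M(1)\big)\bigg).
$$
\end{theorem}

\begin{corollary}\label{c1}
Let $\alpha,\gamma,D,\tau>0$. Under condition \eqref{RV},
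$$
Q\Big(F_a,\frac\tau D\Big)\le
\frac{\pi^2}4\bigg(\frac{\sqrt\pi}{\gamma D\|a\|\sqrt{M(\tau)}}
+\exp\big(-\alpha^2M(\tau)\big)\bigg).
$$
Under condition \eqref{FS}, the same bound holds with $\gamma=1$.
\end{corollary}

For $D=\tau=1$ we recover Propositions \ref{p1} and \ref{p2}. General $D$ and
$\tau$ give Corollaries 1--4 of \cite{EZ}.

The idea is to keep the Fej\'er kernel, which is normally discarded once
Ess\'een's inequality has been derived. This kernel can only increase when its
argument is divided by a positive integer. Hence each value $z$ of
$\widetilde X$ can be replaced, without any loss, by
$u=|z|/(\lfloor|z|\rfloor+1)$, which lies in the range covered by \eqref{RV}.
At the same time $u^2$ is comparable to $\min\{z^2,1\}$, so it is the weight
that produces $M(1)$ in Jensen's inequality. Small and large $z$ are therefore
treated by the same computation. The dyadic pieces, H\"older's inequality and
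the converse of Ess\'een's inequality all drop out, and no result on
concentration functions is quoted.

Several ingredients are borrowed. The smoothing and symmetrization leading to
\eqref{start} below are classical; see Ess\'een \cite{Es66}, \cite{Es68} and
Hal\'asz \cite{H}. Jensen's inequality is used to fix the value of
$\widetilde X$ in \cite{RV08}, \cite{FS} and \cite{GZ1}. Weights of order
$\min\{z^2,1\}$ come from proofs of Kolmogorov--Rogozin type inequalities
(Ess\'een \cite{Es68}; see also Le Cam \cite[Chapter~15]{LC}), and appear in
dyadic form in \cite{EZ}. The idea of handling large $z$ through an auxiliary
compound Poisson law is taken from \cite{EZ}, and our inequality \eqref{div} is
an exact, one-line substitute for that part of their proof. Related
comparisons of integrals are familiar for positive definite functions; see
\cite{EGR} and \cite{GT}. Our contribution is the division by an integer and
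the double use of $u$.

The method also gives a comparison that needs no arithmetic assumption. It is
not used in the proof of Theorem~\ref{t1}. For $\lambda>0$, let $H^\lambda$ be
the law of
\begin{equation}\label{Y}
Y_\lambda=\sum_{k=1}^na_k(\xi_k-\xi_k'),
\end{equation}
where all the $\xi_k,\xi'_k$ are independent Poisson variables of mean
$\lambda/4$.

\begin{theorem}\label{t2}
For every $a\in\mathbf R^n$ and all $\tau,\varkappa>0$,
$$
Q(F_a,\tau)\ll Q\big(H^{M(\tau/\varkappa)},\varkappa\big).
$$
\end{theorem}

For real weights this refines Corollary~2 of \cite{EZ2}, where the exponent is
$\mathbf P(|\widetilde X|\ge\tau/\varkappa)\le M(\tau/\varkappa)$.

\section{Proofs}

We use two elementary properties of the sine: for real $x$ and
$N=1,2,\ldots$,
\begin{equation}\label{sin}
|\sin\pi x|\ge2\dist(x,\mathbf Z),\qquad|\sin Nx|\le N|\sin x|.
\end{equation}
All integrals are over $\mathbf R$. The probability density
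$w(t)=\max\{1-|t|,0\}$ has as its Fourier transform the Fej\'er kernel
$$
K(x)=\int e^{2\pi itx}\,w(t)\,dt=\Big(\frac{\sin\pi x}{\pi x}\Big)^2,
\qquad K(0)=1.
$$
By \eqref{sin}, we have $K(x)\ge4/\pi^2$ for $|x|\le1/2$, and $K(Nx)\le K(x)$
for all $x$.
\medskip

\emph{Proof of Theorem \ref{t1}.}
Put $M=M(1)$ and $h(t)=\sum_{k=1}^n\sin^2(\pi a_kt)$. For every $x$,
$$
\frac4{\pi^2}\,\mathbf P\big(|S_a-x|\le1/2\big)\le\mathbf E\,K(S_a-x)
\le\int|\widehat F_a(2\pi t)|\,w(t)\,dt.
$$
Here $\widehat F_a(2\pi t)=\prod_k\widehat F(2\pi a_kt)$, and
$$
|\widehat F(2\pi s)|^2=1-2\,\mathbf E\sin^2(\pi s\widetilde X)
\le\exp\big(-2\,\mathbf E\sin^2(\pi s\widetilde X)\big).
$$
Therefore
\begin{equation}\label{start}
Q(F_a,1)\le\frac{\pi^2}4\int\exp\Big(-\int h(zt)\,G\{dz\}\Big)\,w(t)\,dt.
\end{equation}

Let $u=u(z)=|z|/N$, where $N=\lfloor|z|\rfloor+1$. Then
$\frac12\min\{|z|,1\}\le u\le1$, so that
$$
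\beta=\int u^2\,G\{dz\}\ge M/4.
$$
Since $h(0)=0$, the inner integral in \eqref{start} is the mean of
$\beta u^{-2}h(zt)$ under the probability measure $\beta^{-1}u^2\,G\{dz\}$ on
$\{z\ne0\}$. Jensen's inequality and Fubini's theorem give
\begin{equation}\label{jensen}
Q(F_a,1)\le\frac{\pi^2}4\,\sup_{z\ne0}
\int\exp\big(-\beta u^{-2}h(zt)\big)\,w(t)\,dt.
\end{equation}

Fix $z\ne0$ and put $\lambda=\beta u^{-2}$. The Poisson sum \eqref{Y} satisfies
$\mathbf E\,e^{2\pi itY_\lambda}=e^{-\lambda h(t)}$. As $z=\pm Nu$ and $K$ is
even, it follows that
\begin{equation}\label{div}
\int e^{-\lambda h(zt)}\,w(t)\,dt=\mathbf E\,K(NuY_\lambda)
\le\mathbf E\,K(uY_\lambda)=\int e^{-\lambda h(ut)}\,w(t)\,dt.
\end{equation}
For $|t|\le1$, condition \eqref{RV} applies at the point $u|t|$. Together with
\eqref{sin} and $u\le1$, it yields
$$
\lambda h(ut)\ge4\beta u^{-2}\min\{\gamma^2u^2t^2\|a\|^2,\alpha^2\}
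\ge M\min\{\gamma^2t^2\|a\|^2,\alpha^2\}.
$$
The density $w$ is at most $1$ and vanishes outside $[-1,1]$. Hence the last
integral in \eqref{div} does not exceed
$$
\int e^{-M\gamma^2\|a\|^2t^2}\,dt+e^{-M\alpha^2}
=\frac{\sqrt\pi}{\gamma\|a\|\sqrt M}+e^{-M\alpha^2}.
$$
By \eqref{jensen}, the theorem follows. $\square$
\medskip

\emph{Proof of Corollary \ref{c1}.}
For the first assertion, apply Theorem~\ref{t1} to the variables $X_k/\tau$ and
the vector $Da$; their weighted sum is $DS_a/\tau$. For the second, observe
that if $0\le t\le1/(2\|a\|_\infty)$, then all coordinates of $ta$ lie in
$[-1/2,1/2]$, and so $\dist(ta,\mathbf Z^n)=t\|a\|$. Thus \eqref{FS} implies
\eqref{RV} with $\gamma=1$. $\square$
\medskip

This completes the proof of the results of \cite{EZ}. We finish with the
additional comparison.
\medskip

\emph{Proof of Theorem \ref{t2}.}
Passing to $\varkappa X_k/\tau$ and $a/\varkappa$, we may take
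$\tau=\varkappa=1$. The derivation of \eqref{jensen} did not use \eqref{RV},
and it is equally valid for $u=\min\{|z|,1\}$, in which case $\beta=M=M(1)$.
For $z\ne0$, now take $N=\lfloor1/u\rfloor$. Then $N|z|\ge1/2$, and
\eqref{sin} gives $u^{-2}h(zt)\ge N^2h(zt)\ge h(Nzt)$. So the integral in
\eqref{jensen} is at most
$$
\int e^{-Mh(Nzt)}\,w(t)\,dt=\mathbf E\,K(NzY_M)
\le\mathbf E\min\{1,Y_M^{-2}\}.
$$
Summing over the intervals $[j,j+1)$, $j\in\mathbf Z$, we bound the last
expectation by $2\big(1+\sum_{j\ge1}j^{-2}\big)\,Q(H^M,1)$. $\square$

\begin{thebibliography}{99}

\bibitem{AZ} T.~V. Arak and A.~Yu. Zaitsev, \emph{Uniform limit theorems for
sums of independent random variables}, Proc. Steklov Inst. Math. \textbf{174}
(1988).

\bibitem{EGR} A.~Efimov, M.~Ga\'al and Sz.~Gy. R\'ev\'esz, \emph{On integral
estimates of non-negative positive definite functions}, arXiv:1612.00235.

\bibitem{E} Yu.~S. Eliseeva, \emph{Multivariate estimates for the concentration
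functions of weighted sums of independent identically distributed random
variables}, Zap. Nauchn. Semin. POMI \textbf{412} (2013), 121--137;
arXiv:1303.4005.

\bibitem{EGZ} Yu.~S. Eliseeva, F.~G\"otze and A.~Yu. Zaitsev, \emph{Estimates
for the concentration functions in the Littlewood--Offord problem}, Zap.
Nauchn. Semin. POMI \textbf{420} (2013), 50--69; arXiv:1203.6763.

\bibitem{EZ} Yu.~S. Eliseeva and A.~Yu. Zaitsev, \emph{Estimates for the
concentration functions of weighted sums of independent random variables},
Theory Probab. Appl. \textbf{57} (2013), 670--678; arXiv:1203.5520.

\bibitem{EZ2} Yu.~S. Eliseeva and A.~Yu. Zaitsev, \emph{On the
Littlewood--Offord problem}, J. Math. Sci. (N.Y.) \textbf{214} (2016),
467--473; arXiv:1411.6872.

\bibitem{Es66} C.-G. Ess\'een, \emph{On the Kolmogorov--Rogozin inequality for
the concentration function}, Z. Wahrscheinlichkeitstheorie Verw. Geb.
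\textbf{5} (1966), 210--216.

\bibitem{Es68} C.-G. Ess\'een, \emph{On the concentration function of a sum of
independent random variables}, Z. Wahrscheinlichkeitstheorie Verw. Geb.
\textbf{9} (1968), 290--308.

\bibitem{FS} O.~Friedland and S.~Sodin, \emph{Bounds on the concentration
function in terms of Diophantine approximation}, C. R. Math. Acad. Sci. Paris
\textbf{345} (2007), 513--518.

\bibitem{GT} D.~Gorbachev and S.~Tikhonov, \emph{Doubling condition at the
origin for non-negative positive definite functions}, arXiv:1612.08637.

\bibitem{GZ1} F.~G\"otze and A.~Yu. Zaitsev, \emph{A new bound in the
Littlewood--Offord problem}, arXiv:2112.12574.

\bibitem{GZ2} F.~G\"otze and A.~Yu. Zaitsev, \emph{Improved applications of
Arak's inequalities to the Littlewood--Offord problem}, arXiv:2304.02268.

\bibitem{H} G.~Hal\'asz, \emph{Estimates for the concentration function of
combinatorial number theory and probability}, Period. Math. Hungar.
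\textbf{8} (1977), 197--211.

\bibitem{LC} L.~Le Cam, \emph{Asymptotic Methods in Statistical Decision
Theory}, Springer, New York, 1986.

\bibitem{RV08} M.~Rudelson and R.~Vershynin, \emph{The Littlewood--Offord
problem and invertibility of random matrices}, Adv. Math. \textbf{218} (2008),
600--633.

\bibitem{RV09} M.~Rudelson and R.~Vershynin, \emph{The smallest singular value
of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009),
1707--1739.

\end{thebibliography}

\end{document}
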